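# Sensitivity updates can destroy the robustness of NMPC without terminal conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sensitivity updates for model predictive control without terminal conditions when the equilibrium is a singular point of the optimization problem. We consider analytic dynamics and convex, analytic, positive definite stage costs which satisfy cost controllability and a relaxed Lyapunov inequality. Within this class, a robust updated controller exists if and only if the linearization is stabilizable. Otherwise, arbitrarily small disturbances provoke controls of a fixed size for every cost and horizon in the class, although the same controller is robust without the update. For driftless systems under suitably scaled uniform noise of size $\delta$, we bound the average cost from below and show that the bound is attained in an example. For a kinematic car, the update raises this cost from order $\delta^{12}$ to at least order $\delta^{7/2}$. Limiting the correction to the size of the noise restores the original order.

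## 1. Introduction

In model predictive control (MPC), a feedback is evaluated by solving a finite horizon optimal control problem at each sampling instant. The advanced step controller of Zavala and Biegler (2009) hides the computing time by solving this problem beforehand for a predicted state. Once the measurement arrives, the control is corrected to first order using the sensitivity theorem of Fiacco (1983).

Pannek and Gerdts (2012) combined this update with MPC schemes whose stability rests on a relaxed Lyapunov inequality instead of terminal conditions, cf. Grüne and Rantzer (2008) and Grüne (2009). Extensions are given in Pannek et al. (2013), and updated multistep schemes are treated in Grüne and Palma (2015). The guarantees of Pannek and Gerdts require the sensitivity theorem to apply on a set containing the equilibrium. In their halfcar example, however, the control is a damping coefficient. It has no effect on a car at rest, so the equilibrium is a singular point. This raises the question whether a failure at this one point matters.

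The question is particularly relevant if the linearization is not stabilizable, as for nonholonomic vehicles. Quadratic costs may fail for such systems (Müller and Worthmann, 2017), but tailored costs work without terminal conditions, see Worthmann et al. (2016), Coron et al. (2020), Rosenfelder et al. (2023) and Krendelsberger et al. (2026). It is known that exponential stabilization then calls for nonsmooth feedback (Zabczyk, 1989; M'Closkey and Murray, 1997). This does not decide our question, since MPC feedbacks may jump (Meadows et al., 1995), and a feedback with jumps can have a bounded derivative wherever one exists.

Here, we show that the sensitivities are unbounded whenever the linearization is not stabilizable, for analytic systems and all convex analytic costs which carry the usual stability certificate. As a consequence, the update removes the entire robustness margin of the controller. Unlike in the examples of Grimm et al. (2004), there are no state constraints and the value function is continuous near the equilibrium. For driftless systems with a homogeneous approximation, we also quantify the effect on the average cost. We are not aware of earlier results of either kind.

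Section 2 introduces the setting, and Section 3 gives a robustness criterion for abstract updates. In Section 4 we characterize the systems for which the sensitivity update can be robust. Performance bounds follow in Section 5 and examples in Section 6, before we conclude in Section 7.

## 2. Setup and Preliminaries

We consider the model $x^+=f(x,u)$ with $x\in\mathbb R^p$ and $u\in\mathbb U$, where $\mathbb U\subseteq\mathbb R^m$ is closed and convex and contains $0$ in its interior. The map $f$ is continuous, real analytic near $(0,0)$, and satisfies $f(0,0)=0$. Its linearization at this point is $(A,B)$. Euclidean and induced norms are written $|\cdot|$. For a stage cost $\ell\ge0$ and a horizon $N$, let

$$J_N(x,u)=\sum_{k=0}^{N-1}\ell(x_u(k;x),u(k)),\qquad V_N(x)=\inf_uJ_N(x,u),\qquad \ell^\star(x)=\inf_{u\in\mathbb U}\ell(x,u).$$

**Definition 2.1.** A pair $(\ell,N)$ is *admissible* if the following hold.

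1. $\ell$ is continuous, vanishes at $(0,0)$, and is bounded away from zero outside each neighbourhood of this point. Near this point it is analytic and convex.
2. There are $\gamma\ge1$ and $\alpha\in(0,1)$ such that, for all $x$ near $0$ and all minimizers $u$ of $J_N(x,\cdot)$,
$$V_N(x)\le\gamma\ell^\star(x),\qquad V_N(f(x,u(0)))\le V_N(x)-\alpha\ell(x,u(0)).\tag{1}$$

For an admissible pair we write $V=V_N$ and $\rho=1-\alpha/\gamma$. Then (1) gives

$$V(f(x,u(0)))\le\rho V(x).\tag{2}$$

We have $J_N(x,0)\to0$ as $x\to0$. By property 1, for small $x$ only trajectories in a small ball around $(0,0)$ compete for the minimum. Hence, near the origin, minimizers exist, $V$ is continuous, the minimizer map has a closed graph, and all minimizers tend to $0$ with $x$.

**Remark 2.2.** If property 1 holds and $V_\infty\le\gamma\ell^\star$ near $0$, then $(\ell,N)$ is admissible for $N>\gamma^2+1$. We recall the standard argument. Among the optimal stage costs $\ell_0,\dots,\ell_{N-1}$, one with $k\ge1$ satisfies $\ell_k\le\gamma\ell_0/(N-1)$. Continuing optimally from stage $k$ yields $V(f(x,u(0)))\le V(x)-\ell_0+\gamma\ell_k$.

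Near the origin, the graph of the minimizer map is globally subanalytic, which we abbreviate to *definable*. We use three facts, see van den Dries and Miller (1996).

- **(T1)** A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ on an open, dense, definable subset of full measure.
- **(T2)** If $0$ lies in the closure of a definable set $S$, there is a curve $\varphi$, analytic at $t=0$, with $\varphi(0)=0$ and $\varphi(t)\in S$ for small $t>0$.
- **(T3)** In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded.

Fix any definable selection $u^\star(\cdot,x)$ of minimizers on a small open ball around $0$. Let $G$ be the largest open set on which it is $C^1$. We put $\mu(x)=u^\star(0,x)$, and $K(x)=\frac{\partial\mu}{\partial x}(x)$ for $x\in G$. If the conditions of the sensitivity theorem hold at $x\in G$, its solution branch coincides locally with $u^\star$, so $K(x)$ is the usual sensitivity matrix. At all remaining points, $\mu$ (with values in $\mathbb U$) and $K$ are extended as arbitrary Borel maps.

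The closed loop is

$$x(n)=y(n)+w(n),\qquad \bar x(n)=x(n)+d(n),\qquad y(n+1)=f(\bar x(n),\bar u(n)).\tag{3}$$

Here $x(n)$ is the predicted state, for which the optimization is carried out, and $\bar x(n)$ is the measured state. The disturbance $w(n)$ is known early enough to enter the prediction, whereas $d(n)$ is not. The sensitivity update reads

$$\bar u(n)=\Pi_{\mathbb U}\Big(\mu(x(n))+\operatorname{sat}_\theta\big(K(x(n))\,d(n)\big)\Big),\tag{4}$$

where $\Pi_{\mathbb U}$ and $\operatorname{sat}_\theta$ are the projections onto $\mathbb U$ and onto the ball of radius $\theta\in[0,\infty]$. The usual update corresponds to $\theta=\infty$, and $\theta=0$ means no update. Full reoptimization means $\bar u(n)=\mu(\bar x(n))$.

**Definition 2.3.** The closed loop is *robust* if for each $\varepsilon>0$ there is $\delta>0$ such that the bounds $|y(0)|\le\delta$ and $\sup_n\max\{|w(n)|,|d(n)|\}\le\delta$ imply $\ell(\bar x(n),\bar u(n))\le\varepsilon$ for all $n$.

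## 3. Stability

We begin with the familiar robustness provided by a continuous Lyapunov function. Let $(\ell,N)$ be admissible. For small $a>0$, the set $\Omega=\{V\le a\}$ is a compact neighbourhood of $0$ in the interior of the region where the above properties hold.

**Lemma 3.1.** For each $\varepsilon>0$ there is $\sigma>0$ such that

$$V(f(y+w+d,u))\le\rho V(y)+\varepsilon$$

whenever $y\in\Omega$, $u\in\mathbb U$ and $|w|,|d|,|u-\mu(y+w)|\le\sigma$.

**Proof:** Apply (2) at $x=y+w$. Since $\mu$ is bounded near $\Omega$, the claim follows from uniform continuity of $f$ on compact sets and of $V$ near $\Omega$. ∎

**Proposition 3.2.** Suppose an update satisfies $|\bar u(n)-\mu(x(n))|\le\chi(|d(n)|)$ whenever $x(n)$ is near $0$, where $\chi(t)\to0=\chi(0)$ as $t\to0$. Then (3) is robust. In particular, the closed loop is robust without update, with full reoptimization, and with (4) if $K$ is bounded near $0$.

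**Proof:** Decrease $a$ so that the hypothesis holds near $\Omega$, and let $0<\varepsilon\le(1-\rho)a$. For small disturbances, Lemma 3.1 shows that $\Omega$ is forward invariant and that

$$V(y(n))\le\rho^nV(y(0))+\varepsilon/(1-\rho).$$

Since $\mu(x)\to0$ as $x\to0$, robustness follows. Reoptimization is the case without update in which $(w,d)$ is replaced by $(w+d,0)$. ∎

## 4. Sensitivity theory

We now ask whether $K$ can be bounded. Convexity of the cost enters only through the following lemma. Its proof follows the normal form of Schulz (1991) for convex functions of finite type.

**Lemma 4.1.** Let $\ell$ have property 1 of Definition 2.1, and let $\zeta:\mathbb R^{p+m}\to\mathbb C$ be real linear and nonzero. Then there are $b\in\mathbb N$, $c>0$ and a vector $v$ with $\zeta(v)\neq0$ such that

$$\ell(tv)=O(|t|^b)\ \text{ as }t\to0,\qquad \ell(z)\ge c|\zeta(z)|^b\ \text{ for }z\text{ near }0.$$

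**Proof:** By convexity and nonnegativity, the sets $E_j=\{v:\ell(tv)=O(|t|^j)\}$ form a decreasing sequence of subspaces. Their intersection is $\{0\}$, because $\ell$ is analytic and positive definite. Choose a basis $v_i$ of $\mathbb R^{p+m}$ and integers $b_i\ge1$ such that each $E_j$ is spanned by the $v_i$ with $b_i\ge j$. Let

$$P_t(\xi)=t^{-1}\ell\Big(\sum_it^{1/b_i}\xi_iv_i\Big).$$

Jensen's inequality shows that $P_t$ is bounded on bounded sets as $t\downarrow0$. Hence the Taylor series of $\ell$ in this basis contains no monomial $\xi^\nu$ with $\sum_i\nu_i/b_i<1$. Thus $P_t$ converges locally uniformly to the polynomial $P$ formed by the terms with $\sum_i\nu_i/b_i=1$.

The polynomial $P$ is convex and nonnegative, and $P(0)=0$. Its zero set is convex and contains, with each segment, the whole line through it. It is therefore a subspace, and it is invariant under $\operatorname{diag}(2^{1/b_i})$. If it were nontrivial, it would contain an eigenvector $\xi$ of this matrix, supported on indices with a common value $b_i=j$. Then $\ell(t\sum_i\xi_iv_i)=o(t^j)$, so $\sum_i\xi_iv_i\in E_{j+1}$, contrary to the choice of the basis.

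Consequently $P>0$ on $\{\max_i|\xi_i|^{b_i}=1\}$, which gives $\ell(\sum_i\xi_iv_i)\ge c\max_i|\xi_i|^{b_i}$ near $0$. Among the $v_i$ with $\zeta(v_i)\ne0$, take one with maximal $b_i$ as $v$, and set $b=b_i$. ∎

**Proposition 4.2.** If $(\ell,N)$ is admissible and $(A,B)$ is not stabilizable, then $K$ is unbounded on the intersection of $G$ with every neighbourhood of $0$.

**Proof:** Suppose $|K|\le L$ on $G$ near $0$. We first show that

$$|\mu(x)|\le(L+1)|x|\qquad\text{for }x\in G\text{ near }0.\tag{5}$$

Otherwise, (T2) provides a curve $\varphi(t)\in G\setminus\{0\}$ on which (5) fails. Since $\varphi$ is analytic at $0$, its length over $[0,t]$ is $(1+o(1))|\varphi(t)|$. Since $\mu(\varphi(t))\to0$, integration along the curve gives $|\mu(\varphi(t))|\le(L+o(1))|\varphi(t)|$, a contradiction.

As $G$ is dense and the minimizer map has a closed graph, every $x$ near $0$ has a minimizer whose first entry $\tilde\mu(x)$ satisfies the bound in (5). The map $\Phi(x)=f(x,\tilde\mu(x))$ then obeys $|\Phi(x)|\le C|x|$ and $V(\Phi(x))\le\rho V(x)$.

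By the Hautus test, there are a complex row vector $\psi\ne0$ and $\lambda\in\mathbb C$ with $|\lambda|\ge1$, $\psi A=\lambda\psi$ and $\psi B=0$. Therefore

$$\psi\Phi(x)=\lambda\psi x+O(|x|^2).$$

Apply Lemma 4.1 to $\zeta(x,u)=\psi x$ and write $v=(v_x,v_u)$. For each fixed $n$ we have $\psi\Phi^n(tv_x)=\lambda^nt\,\psi v_x+O(t^2)$ as $t\downarrow0$. Together with $V\ge\ell^\star$ and (1), this yields for small $t$

$$c\,\big(t|\psi v_x|/2\big)^b\le V(\Phi^n(tv_x))\le\rho^nV(tv_x)\le\rho^n\gamma\,\ell(tv)\le C\rho^nt^b.$$

The constants $c$ and $C$ do not depend on $n$, so a large $n$ gives a contradiction. ∎

This leads to our first main result.

**Theorem 4.3.** Consider the closed loop (3), (4) with any fixed $\theta\in(0,\infty]$.

(i) If $(A,B)$ is stabilizable, then $\ell=|x|^2+|u|^2$ with any sufficiently large $N$ is admissible and gives a robust closed loop.

(ii) If $(A,B)$ is not stabilizable, then no admissible pair gives a robust closed loop. More precisely, for each such pair there is $\varepsilon_0>0$ with the following properties.

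- (a) For every $\delta>0$ there are $y(0)$ and $d(0)$ of norm less than $\delta$ such that $\ell(\bar x(0),\bar u(0))\ge\varepsilon_0$ when $w(0)=0$.
- (b) Let $(w(n))$ and $(d(n))$ be independent i.i.d. sequences with densities that are bounded away from zero near $0$. Their supports may be arbitrarily small. Then, for every $y(0)$, almost surely $\ell(\bar x(n),\bar u(n))\ge\varepsilon_0$ for infinitely many $n$.

**Proof:** (i) A stabilizing linear feedback gives $V_\infty(x)\le\gamma|x|^2$ near $0$, so Remark 2.2 applies. Since $J_N(0,u)\ge\sum_k|u(k)|^2$, the Hessian of $J_N(0,\cdot)$ at $u=0$ is positive definite. All minimizers tend to $0$ with $x$. By the implicit function theorem they are unique and analytic in $x$ near $0$, and Proposition 3.2 applies.

(ii) Choose $\omega>0$ such that $4\omega\le\theta$ and the balls of radius $4\omega$ around $0$ lie in $\mathbb U$ and in $\Omega$, respectively. Put

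$$\varepsilon_0=\inf\{\ell(x,u):|x|\ge\omega\text{ or }|u|\ge\omega\}>0.$$

By Proposition 4.2, for every $\delta>0$ the open set

$$O_\delta=\{(x,d):x\in G,\ |x|<\delta/2,\ |d|<\delta,\ |\mu(x)|<\omega,\ 2\omega<|K(x)d|<3\omega\}$$

is nonempty. If $(x(n),d(n))\in O_\delta$, then neither projection in (4) acts, and $\omega<|\bar u(n)|<4\omega$. This proves (a).

For (b), choose $\delta$ such that both densities are bounded away from zero on the ball of radius $\delta$. We show that, from any $y$, a stage cost of at least $\varepsilon_0$ occurs within a fixed number of steps with at least a fixed positive probability. The conditional Borel–Cantelli lemma then gives the claim.

If $y\notin\Omega$, the event $|w|,|d|\le\omega$ suffices. If $|y|\le\delta/2$, then $(y+w,d)\in O_\delta$ has probability bounded below independently of $y$. It remains to pass from $\Omega$ to $\{|y|\le\delta/2\}$.

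Take $\varepsilon\le(1-\rho)a$ so small that $V(y)\le2\varepsilon/(1-\rho)$ implies $|y|\le\delta/2$. Take $\sigma\le\delta$ from Lemma 3.1. Since $K$ is finite, there is $L\ge1$ such that the set

$$\{x:\operatorname{dist}(x,\Omega)\le\sigma,\ |K(x)|>L\}$$

has less than half the volume of a ball of radius $\sigma$. Hence the event

$$|w|\le\sigma,\qquad |K(y+w)|\le L,\qquad |d|\le\sigma/L$$

has probability bounded below uniformly in $y\in\Omega$. On this event Lemma 3.1 applies. If $\rho^{n_0}a\le\varepsilon/(1-\rho)$, then $n_0$ consecutive such steps lead to $|y|\le\delta/2$. ∎

**Remark 4.4.** If $f(0,u)\neq0$ for all small $u\ne0$, the state is affected as well. Indeed, choose $\omega$ small. For all small $\delta$, the event $(x(n),d(n))\in O_\delta$ implies

$$|y(n+1)|\ge\tfrac12\min_{\omega\le|u|\le4\omega}|f(0,u)|>0.$$

Note also that $x(n)$ has a density in case (b). If the conditions of the sensitivity theorem hold almost everywhere, they therefore hold almost surely at every predicted state, and checking them online gives no warning.

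## 5. Performance bounds

Theorem 4.3 does not say how often large corrections occur. We now quantify this for driftless systems. Given integer weights $1\le r_1\le\dots\le r_p=s$ with $s\ge2$, put

$$\Lambda_t=\operatorname{diag}(t^{r_i}),\qquad \|x\|=\max_i|x_i|^{1/r_i},\qquad Q=\sum_ir_i,\qquad \kappa=\frac{Q}{s-1}>1.$$

The function $\|\cdot\|$ satisfies the triangle inequality, and the box $\mathcal B_t=\{\|x\|\le t\}$ has volume $2^pt^Q$.

**Assumption 5.1.** The pair $(\ell,N)$ is admissible, and $f(x,0)=x$ near $0$. For some $D>0$, the maps

$$f_t(x,u)=\Lambda_t^{-1}f(\Lambda_tx,tu),\qquad \ell_t(x,u)=t^{-D}\ell(\Lambda_tx,tu)$$

converge uniformly on bounded sets as $t\downarrow0$. The limit of $\ell_t$ is positive except at $(0,0)$.

Near the origin, $\ell$ is then comparable to $(\|x\|+|u|)^D$, and $W:=V^{1/D}$ is comparable to $\|x\|$. Since $\ell(x,0)=O(|x|^2)$, we have $D\ge2s$.

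**Lemma 5.2.** Under Assumption 5.1 there are $C_0\ge1$, $\rho_1<1$ and $C>0$ such that, for all arguments near $0$,

$$\|x\|/C_0\le|\mu(x)|\le C_0\|x\|,\tag{6}$$

$$W(f(y+w+d,u))\le\rho_1W(y)+C\big(\|w\|+\|d\|+|u-\mu(y+w)|\big).\tag{7}$$

**Proof:** Each optimal stage cost is at most $V(x)\le C\|x\|^D$. Hence all entries of a minimizer are $O(\|x\|)$, which includes the upper bound in (6).

On bounded sets and for small $t$, the families $f_t$ and $\ell_t$ are bounded and equicontinuous. Let $W_t(\xi)=t^{-1}W(\Lambda_t\xi)$. For bounded $\xi$, the number $W_t(\xi)^D$ is the minimum of the cost functional of $(f_t,\ell_t)$ over a fixed bounded set of control sequences. Thus the $W_t$ are equicontinuous, too.

For $x\ne0$ put $t=\|x\|$ and $\xi=\Lambda_t^{-1}x$. By (2),

$$W_t(f_t(\xi,0))-W_t(f_t(\xi,\mu(x)/t))\ge(1-\rho^{1/D})W_t(\xi)\ge c>0.$$

Equicontinuity keeps $\mu(x)/t$ away from $0$, which proves (6).

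For (7), fix $\rho_1\in(\rho^{1/D},1)$ and denote the sum in parentheses by $e$. Rescale with $t=\|y\|$ and apply (2) at $y+w$. By equicontinuity there is $c>0$ such that $e\le c\|y\|$ implies (7) even without its last term. If $e>c\|y\|$, then $\|y+w+d\|+|u|\le Ce$ by (6). Boundedness of $f_t$ with $t=e$ then bounds the left side of (7) by $Ce$. ∎

The next lemma shows that the sensitivities have controlled averages, yet are large on a fixed fraction of each box $\mathcal B_t$. It allows $\mu$ to have jumps.

**Lemma 5.3.** Under Assumption 5.1 there are $C,c_0>0$ such that, for small $y$, $\delta$ and $t$, and for $w$ uniform on $\mathcal B_\delta$,

$$\delta^{r_i}\,\mathbb E|\partial_i\mu(y+w)|\le C(\|y\|+\delta),\qquad i=1,\dots,p,\tag{8}$$

$$\operatorname{vol}\{x\in G\cap\mathcal B_t:|\partial_p\mu(x)|\ge c_0t^{1-s}\}\ge c_0t^Q.\tag{9}$$

**Proof:** By (T3), each line in direction $x_i$ meets the sets $\{x\in G:\pm\partial_i\mu_j(x)>0\}$ in a bounded number of intervals. On each of them $\mu_j$ is monotone. By (6), the integral of $|\partial_i\mu_j|$ over the part of the line in $G\cap(y+\mathcal B_\delta)$ is thus at most $C(\|y\|+\delta)$. The box has side length $2\delta^{r_i}$ in this direction, so Fubini's theorem gives (8).

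For (9), let $S_h=\{x\in G:|\partial_p\mu(x)|<h\}$. By (T3), its trace on any line in direction $x_p$ has at most $M$ boundary points, with $M$ independent of $h$ and of the line. Put

$$h=\frac{t^{1-s}}{2C_0},\qquad t_j=(2C_0^2)^{-j}t.$$

For $x'\in\mathbb R^{p-1}$ with $\|(x',0)\|\le t_{M+1}$, consider the disjoint open segments

$$I_j=\{x'\}\times(t_{j+1}^s,t_j^s),\qquad j=0,\dots,M.$$

By (6), the oscillation of $|\mu|$ on $I_j$ is at least $t_j/C_0-C_0t_{j+1}=t_j/(2C_0)$. If $I_j\subset S_h$, this oscillation would be less than $ht_j^s\le t_j/(2C_0)$. So no $I_j$ is contained in $S_h$.

One of the $M+1$ segments contains no boundary point of the trace, and is therefore disjoint from $S_h$. Its length is at least $ct^s$. The points $x'$ fill a volume $ct^{Q-s}$, and $G$ has full measure. Integrating over $x'$ proves (9). ∎

To state the second main result, we define

$$\Psi(\delta,\theta)=\delta^D\Big(1+\int_1^{\max\{1,\theta/\delta\}}\tau^{D-\kappa-1}\,d\tau\Big).$$

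**Theorem 5.4.** Let Assumption 5.1 hold. Consider (3), (4) with $y(0)=0$, with $w(n)$ uniform on $\mathcal B_\delta$ and $d(n)$ uniform on $\mathcal B_{\eta\delta}$, all independent. There are $\eta_0\in(0,1]$ and $\theta_0>0$ such that, for each $\eta\in(0,\eta_0]$ and all sufficiently small $\delta$, the following hold with constants $c,C>0$ independent of $\delta$ and $\theta$.

(i) For every $\theta\in[0,\infty]$,

$$\liminf_{T\to\infty}\frac1T\sum_{n=0}^{T-1}\mathbb E\,\ell(\bar x(n),\bar u(n))\ge c\,\Psi(\delta,\min\{\theta,\theta_0\}).$$

(ii) For $\theta\le\theta_0$, all stage costs are at most $C(\delta+\theta)^D$. With full reoptimization they are at most $C\delta^D$.

(iii) If $\theta\le\theta_0$ and, in addition, $|\partial_i\mu(x)|=O(\|x\|^{1-r_i})$ on $G$ as $x\to0$ for all $i$, then $\mathbb E\,\ell(\bar x(n),\bar u(n))\le C\Psi(\delta,\theta)$ for all $n$. In this case (i) has the exact order.

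**Proof:** Let $e(n)=\min\{\theta,|K(x(n))d(n)|\}$, so that $|\bar u(n)-\mu(x(n))|\le e(n)$. Choose $\sigma>0$ so small that the preceding local estimates apply whenever $\|y(n)\|,\delta,e(n)\le\sigma$, and that $\mathbb U$ contains the ball of radius $\sigma$. Choose $a_1>0$ such that $W(y)<a_1$ implies $\|y\|\le\sigma$, and put $Z_n=\min\{W(y(n)),a_1\}$. By (7),

$$Z_{n+1}\le\rho_1Z_n+C_1(\delta+e(n))\qquad\text{if }Z_n<a_1.\tag{10}$$

Here we take $C_1\ge a_1/\sigma$, which also covers the case $e(n)>\sigma$. Fix $\theta_0\le\sigma$ with $2C_1\theta_0<(1-\rho_1)a_1$, and let $\delta\le\theta_0$.

*Upper bounds.* For $\theta\le\theta_0$, induction in (10) gives $Z_n\le C_1(\delta+\theta)/(1-\rho_1)<a_1$. By (6),

$$\ell(\bar x(n),\bar u(n))\le C(Z_n+\delta+e(n))^D.\tag{11}$$

This proves (ii), where reoptimization is treated as in Proposition 3.2.

Under the hypothesis of (iii), $e(n)\le C\delta\max\{1,\delta/\|x(n)\|\}^{s-1}$ almost surely. Since $\mathbb P(\|x(n)\|\le t)\le(t/\delta)^Q$, we obtain $\mathbb P(e(n)>\tau)\le C(\delta/\tau)^\kappa$ for $\tau\ge\delta$. Together with $e(n)\le\theta$, this gives $\mathbb E\,e(n)^D\le C\Psi(\delta,\theta)$. Minkowski's inequality in (10) and (11) proves (iii).

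*Lower bound.* Write $\theta'=\min\{\theta,\theta_0\}$. We proceed in three steps.

*Step 1: the state is mostly of size $\delta$.* We have $|d_i(n)|\le\eta\delta^{r_i}$. Hence (8) gives $\mathbb E[e(n)\mid y(n)]\le C\eta(Z_n+\delta)$ if $Z_n<a_1$. For small $\eta_0$, (10) yields $\rho_2<1$ and $C_2$ with

$$\mathbb E[Z_{n+1}\mid y(n)]\le\rho_2Z_n+C_2\delta\qquad\text{if }Z_n<a_1.\tag{12}$$

Fix $T$ and write $\langle\cdot\rangle$ for the average over $n=0,\dots,T-1$. If $Z_n=a_1$ and $\delta$ is small, then $\bar x(n)$ lies outside a fixed neighbourhood of $0$. So if $\langle\mathbb P(Z_n=a_1)\rangle>\delta$, the average cost is at least $c\delta$. This suffices, because $D,\kappa>1$ imply $\Psi(\delta,\theta')\le C\delta$.

Otherwise, summing (12) and using $Z_0=0$ gives $(1-\rho_2)\langle\mathbb EZ_n\rangle\le(C_2+a_1)\delta$. By Markov's inequality,

$$\langle\mathbb P(Z_n\le R\delta)\rangle\ge\tfrac12,\qquad R=\frac{2(C_2+a_1)}{1-\rho_2}.\tag{13}$$

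We take $\delta$ so small that $R\delta<a_1$.

*Step 2: the box $\mathcal B_{\delta/2}$ is visited with positive frequency.* Choose $c_1\in(0,R]$ such that $W(y)\le c_1\delta$ implies $y\in\mathcal B_{\delta/2}$. Choose $\beta\in(0,1]$ with $\rho_3:=\rho_2+C_2\beta/c_1<1$.

The event $w(n)\in\mathcal B_{\beta\delta}$, $d(n)\in\mathcal B_{\eta\beta\delta}$ has probability $\beta^{2Q}$. Conditioned on it, the disturbances are uniform on these smaller boxes, so (12) holds with $\beta\delta$ in place of $\delta$. Given $y(n)$ with $Z_n<a_1$, Markov's inequality therefore shows that

$$Z_{n+1}\le\sqrt{\rho_3}\,\max\{Z_n,c_1\delta\}$$

with probability at least $\beta^{2Q}(1-\sqrt{\rho_3})$. If $\rho_3^{n_0/2}R\le c_1$, then $n_0$ such steps lead from $Z_n\le R\delta$ to $y(n+n_0)\in\mathcal B_{\delta/2}$. With (13), we obtain

$$\langle\mathbb P(y(n)\in\mathcal B_{\delta/2})\rangle\ge c\qquad\text{for }T\ge4n_0.\tag{14}$$

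*Step 3: each visit produces a heavy tail.* Condition on $y(n)\in\mathcal B_{\delta/2}$. Then $x(n)$ has density $2^{-p}\delta^{-Q}$ on $\mathcal B_{\delta/2}$. Choose $c_2>0$ with $C_0c_2\le\frac12$ and $c_0c_2^{1-s}\eta^s\ge2$. For $\tau\in[\delta,\theta']$ put

$$t=c_2\,\delta\,(\delta/\tau)^{1/(s-1)}\le\delta/2.$$

By (9), with probability at least $c(\delta/\tau)^\kappa$ we have $x(n)\in\mathcal B_t$ and $|\partial_p\mu(x(n))|\ge c_0t^{1-s}$.

Independently, $|d_p(n)|\ge(\eta\delta)^s/2$ with probability $\frac12$. For at least one of the two signs of $d_p(n)$, we have $|K(x(n))d(n)|\ge|\partial_p\mu(x(n))|\,|d_p(n)|$. By the choice of $c_2$ and by (6), the inequalities

$$|K(x(n))d(n)|\ge\tau,\qquad|\mu(x(n))|\le\tau/2$$

thus hold together with probability at least $c(\delta/\tau)^\kappa$. Since $\tau\le\theta$ and $\mathbb U$ contains the ball of radius $\theta_0$, they imply $|\bar u(n)|\ge\tau/2$. The stage cost is then at least $c\tau^D$.

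Integrating this tail estimate and using (14) bounds the average cost below by $c\,\delta^\kappa\int_\delta^{\theta'}\tau^{D-\kappa-1}d\tau$ if $\theta'\ge\delta$. Finally, $\mathbb P(\bar x(n)\in\mathcal B_{\delta/2})\le2^{-Q}$ for every $n$, so each expected stage cost is at least $c\delta^D$. Together these bounds prove (i). ∎

**Corollary 5.5.** In the setting of Theorem 5.4, let $D\ge\kappa$. Without update, the average cost has order $\delta^D$. With any fixed $\theta\in(0,\infty]$, it is at least $c\,\delta^\kappa$ if $D>\kappa$, and at least $c\,\delta^D\log(1/\delta)$ if $D=\kappa$. A saturation level $\theta(\delta)$ preserves the order $\delta^D$ if and only if $\theta(\delta)=O(\delta)$.

**Proof:** Evaluate $\Psi$ in (i) and compare with (ii). ∎

## 6. Examples

We first verify Assumption 5.1 for nonholonomic systems. Consider $\dot x=\sum_ju_jg_j(x)$ with analytic vector fields which satisfy the Lie algebra rank condition at $0$ but do not span $\mathbb R^p$ there. We use privileged coordinates with weights $r_i$. In these coordinates, the fields $t\Lambda_t^{-1}g_j(\Lambda_tx)$ converge locally uniformly, with their derivatives, to complete fields which again satisfy the rank condition (Bellaïche, 1996).

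Near $(0,0)$, let $f$ be the zero order hold discretization with any fixed sampling period. As in the works cited in the introduction, we take

$$\ell(x,u)=\sum_iq_ix_i^{D/r_i}+\sum_jq_j'u_j^D,$$

where $q_i,q_j'>0$ and $D$ is a common multiple of the numbers $2r_i$. The next statement is a sampled counterpart of a result of Coron et al. (2020).

**Proposition 6.1.** These data satisfy Assumption 5.1 for all sufficiently large $N$.

**Proof:** We have $\ell_t=\ell$, and $f_t$ converges locally in $C^1$ to the discretization $f_0$ of the limit system. By the rank condition, there is a finite control sequence at which the endpoint map of $f_0$, started at $0$, has rank $p$ (Krener, 1974). Appending the negated controls in reverse order returns the state to $0$ and preserves the rank.

By the implicit function theorem, there is $\beta>0$ such that, for all small $t$, the system $f_t$ steers every point of $\mathcal B_\beta$ to $0$ in a fixed number of steps with bounded controls. Choosing $t=\|x\|/\beta$ and scaling back gives $V_\infty(x)\le C\|x\|^D\le\gamma\ell^\star(x)$ near $0$. Now Remark 2.2 applies. ∎

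Table 1 lists the conclusions of Corollary 5.5 for three vehicles parked in a straight configuration.

| system | weights | $D$ | $\kappa$ | no update | with update, at least |
|---|---|---|---|---|---|
| unicycle | $(1,1,2)$ | $4$ | $4$ | $\delta^4$ | $\delta^4\log(1/\delta)$ |
| kinematic car | $(1,1,2,3)$ | $12$ | $7/2$ | $\delta^{12}$ | $\delta^{7/2}$ |
| car with trailer | $(1,1,2,3,4)$ | $24$ | $11/3$ | $\delta^{24}$ | $\delta^{11/3}$ |

*Table 1. Order of the average cost under the noise of Theorem 5.4.*

The mechanism is explicit for $x^+=x+u^3$ with $\mathbb U=\mathbb R$, $\ell=x^2+u^6$ and $N=2$. The last control is zero and can be eliminated, which leaves the minimization of $u^6+(x+u^3)^2$. We obtain

$$\mu(x)=-(x/2)^{1/3},\qquad V(x)=\tfrac32x^2,\qquad\gamma=\tfrac32,\qquad\alpha=\tfrac9{10}.$$

The minimizer is unique, and the second derivative there is $36\mu(x)^4$. So the sensitivity theorem applies at every $x\neq0$. Nevertheless, for $\theta=\infty$ the closed loop is

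$$y^+=\frac{x+d}2-\frac{d^2}{6x}-\frac{d^3}{54x^2},\qquad x=y+w.$$

Under the noise of Theorem 5.4, $\mathbb E|y(1)|$ is already infinite, however small $\delta$ is. Here $s=Q=3$, $D=6$, and the hypothesis of (iii) holds. For fixed $\theta\in(0,\theta_0]$, the average cost thus has exact order $\delta^{3/2}$, against $\delta^6$ without update.

The obstruction is tied to the geometric decay (2). For the same plant, take one control step, the stage cost $x^4+u^4$ and the terminal cost $2x^2$. The usual terminal decrease condition holds on $[-1,1]$ with $u=-x$. The optimal control is the real root of $u+3u^3=-3x$, so $|K|\le3$. The successor $x^+=-u/3$ depends continuously on $x$ and satisfies $|x^+|<|x|$ for $x\ne0$. Hence this updated loop is robust, although its nominal convergence is not exponential.

## 7. Conclusions and Outlook

For analytic systems and admissible costs, MPC without terminal conditions can be combined robustly with the sensitivity update exactly when the linearization is stabilizable. In the other case, neither a longer horizon nor a fixed saturation of the correction helps. A saturation which vanishes with the prediction error restores robustness by Proposition 3.2. For example, $\theta=|d(n)|^{1/2}$ does so and leaves the update unchanged whenever $|d(n)|\le|K(x(n))|^{-2}$.

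Several questions remain open. Theorem 5.4 assumes a small ratio $\eta$, and the bounds in the last column of Table 1 need not be sharp if the feedback has further singularities. Nonconvex stage costs are not covered, nor are costs which do not penalize the control, such as that of the halfcar.
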